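# Sharp Convergence Rates for the Exponentiated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentiated gradient (EG) method with Armijo line search minimizes a convex loss over density matrices without using any smoothness parameter. Li and Cevher showed that it converges when the gradient is locally Lipschitz, but gave no rate. Under a weaker hypothesis, we prove an explicit $O(1/k)$ bound on the error after $k$ iterations, and show that the error is $o(1/k)$. For locally Lipschitz gradients, the rate improves to $O(k^{-2}\log^2k)$ under quadratic growth and to $O(k^{-2})$ under strong convexity. These two rates allow singular minimizers, and both are attained. For maximum-likelihood quantum state tomography in dimension $d$, we obtain the data-independent bound $O(d\log d/k)$ and prove it tight up to a factor $\log k$. For fixed data, we show that the worst asymptotic rate is exactly $k^{-2^d/(2^d-1)}$.

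## 1 Introduction

### 1.1 Problem Formulation

Let $\mathcal D$ be the set of $d\times d$ density matrices, $d\ge2$, and let $\mathcal D_+$ be the set of non-singular ones. We study the problem
$$f^\star=\min\{f(\rho)\mid\rho\in\mathcal D\},$$
where $f:\mathcal D\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous, and is finite and differentiable on $\mathcal D_+$. The set of minimizers is denoted by $\mathcal S$. For $\rho\in\mathcal D_+$, put
$$\rho(\alpha):=\frac{\exp[\log\rho-\alpha f'(\rho)]}{\operatorname{Tr}\exp[\log\rho-\alpha f'(\rho)]}.$$

**Algorithm 1 (EG method with Armijo line search).** Fix $\bar\alpha>0$, $r,\tau\in(0,1)$ and $\rho_0\in\mathcal D_+$. For $k=0,1,\dots$, let $\alpha_k$ be the first number $\alpha$ in the list $\bar\alpha,r\bar\alpha,r^2\bar\alpha,\dots$ such that
$$f(\rho_k(\alpha))\le f(\rho_k)+\tau\langle f'(\rho_k),\rho_k(\alpha)-\rho_k\rangle,$$
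and set $\rho_{k+1}=\rho_k(\alpha_k)$.

We ask how fast the error $e_k:=f(\rho_k)-f^\star$ tends to zero.

### 1.2 Motivation

We say that $f$ has a *locally Lipschitz gradient* if each point of $\operatorname{dom}f$ has a neighborhood in $\mathcal D$ on which $f$ is finite and differentiable and $f'$ is Lipschitz. The main theorem of Li and Cevher [1] states that, for such $f$, Algorithm 1 is well defined and monotone and all its limit points are minimizers. Their leading application is maximum-likelihood (ML) quantum state tomography, where
$$f_{\rm ML}(\rho)=-\frac1n\sum_{i=1}^n\log\operatorname{Tr}(M_i\rho),\qquad 0\ne M_i\succeq0 .$$
They observe linear convergence in experiments, but prove no rate.

Later work weakened the hypothesis. Differentiability suffices if some limit point is non-singular [2], and local smoothness relative to the entropy suffices in general [3]. The proof in [3] bounds the step sizes from below by a compactness argument. Combined with an estimate of Auslender and Teboulle [4], this gives $e_k=O(1/k)$ with an unspecified constant. To our knowledge, this is the best existing rate in the setting of [1]. It leaves two questions open.

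*How large is the constant?* The gradient of $f_{\rm ML}$ admits no data-independent bound, even on sublevel sets. Compactness therefore does not bound the number of iterations in terms of the dimension and the accuracy.

*Does curvature help?* For the Shannon entropy on polyhedra, faster local rates are known under second-order conditions [6, 7]. On the simplex, the relative entropy $D(\sigma,\rho)$ is $O(\|\sigma-\rho\|)$ as $\rho\to\sigma$. This fails for singular matrices. Take $\sigma=\operatorname{diag}(1,0)$, and let $\rho$ be $\operatorname{diag}(1-e^{-1/x^2},e^{-1/x^2})$ rotated by the angle $x$. As $x\to0$, we have $\rho\to\sigma$ but $D(\sigma,\rho)\to1$.

### 1.3 Our Contribution

We answer both questions without changing the algorithm. For $\sigma,\rho\in\mathcal D_+$, write
$$B(\sigma,\rho):=f(\sigma)-f(\rho)-\langle f'(\rho),\sigma-\rho\rangle,\qquad J(\sigma,\rho):=\langle\log\sigma-\log\rho,\sigma-\rho\rangle .$$
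Our hypothesis lets the smoothness constant grow with the outward slope of $f$.

**Definition 1.** Let $L_0,L_1\ge0$ and $\ell(\rho):=L_0+L_1\langle f'(\rho),\rho-I/d\rangle$. We call $f$ *$(L_0,L_1)$-radially smooth* if every $\rho\in\mathcal D_+$ with $f(\rho)\le f(\rho_0)$ satisfies $\ell(\rho)>0$ and
$$B(\rho(\alpha),\rho)\le\ell(\rho)\,J(\rho(\alpha),\rho)\qquad\text{for }0<\alpha\le1/\ell(\rho).$$

**Remark.** By Proposition 1 below, every loss covered by [1], or by [3] with the entropy as reference function, is radially smooth. The converse is false. The ML loss and its hedged and entropy-penalized versions are radially smooth with explicit constants.

Our main result is the following theorem, proved in Section 2.

**Theorem 1.** *Let $f$ be $(L_0,L_1)$-radially smooth. Put $\omega:=r(1-\tau)$ and $\Delta:=-\log\lambda_{\min}(\rho_0)+\bar\alpha e_0/\tau$.*

1. *Every line search terminates, and $(e_k)$ is non-increasing.*
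2. *Whenever $\omega k>L_1\Delta$,*
$$e_k\le\frac{(L_0+\omega/\bar\alpha)\,\Delta}{\omega k-L_1\Delta}.$$
3. *We have $\sum_ke_k<\infty$ and $e_k=o(1/k)$. Limit points of $(\rho_k)$ exist, and all lie in $\mathcal S$.*

*Suppose now that $f$ has a locally Lipschitz gradient.*

4. *If $f(\rho)-f^\star\ge\mu\operatorname{dist}(\rho,\mathcal S)^2$ on $\mathcal D$ for some $\mu>0$, then $e_k=O(k^{-2}\log^2k)$.*
5. *If $f$ is strongly convex on $\mathcal D$, then $e_k=O(k^{-2})$.*
6. *The rates in Statements 4 and 5 are attained by quadratic losses. The exponent $1$ in Statement 3 cannot be increased, even for polynomial losses.*

Statements 4 and 5 need neither a non-singular minimizer nor strict complementarity. Statement 5 applies to $f_{\rm ML}$ whenever the $M_i$ span the Hermitian matrices. For arbitrary data, Section 3 proves the following.

**Theorem 2.** *Let $f=f_{\rm ML}$. There are constants $c_1,C_1>0$, depending only on $(\bar\alpha,r,\tau)$, for which the following statements hold.*

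1. *For all data, if $\rho_0=I/d$ and $k\ge C_1d\log d$, then $e_k\le C_1\dfrac{d\log d}{k}$.*
2. *For all $K\ge d\ge2$, there are data such that $\rho_0=I/d$ gives $e_K\ge c_1\dfrac{d\log d}{K\log K}$.*
3. *For all fixed data and $\rho_0$, we have $e_k=O\big(k^{-2^d/(2^d-1)}\big)$.*
4. *For every $d\ge2$, there are data and $\rho_0$ with $e_k=\Theta\big(k^{-2^d/(2^d-1)}\big)$.*

Thus, up to logarithmic factors, Algorithm 1 needs $d/\varepsilon$ iterations in the worst case to reach a small error $\varepsilon$. A Cover-type algorithm needs only $O(\log d/\varepsilon)$ [8], so the good empirical performance of Algorithm 1 does not extend to all data.

All bounds count outer iterations. The constants in Statements 4–6 of Theorem 1 and Statements 3–4 of Theorem 2 depend on the instance.

### 1.4 Notations

The inner product of Hermitian matrices is $\langle X,Y\rangle=\operatorname{Tr}(XY)$. We write $\|\cdot\|$ for the operator norm (the Euclidean norm for vectors), $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. Distances to sets are measured in $\|\cdot\|_F$. The matrix units are $E_{ij}$, and $P^\perp=I-P$ for a projection $P$. The gradient $f'$ is Hermitian and is determined up to a multiple of $I$, which affects nothing below.

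We set $T_k:=\sum_{j<k}\alpha_j$. The letters $c,C$ denote positive constants, independent of $k$, that may change from line to line.

The entropy is $h(\rho)=-\operatorname{Tr}\rho\log\rho\in[0,\log d]$. The relative entropy is $D(\sigma,\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$, so that $J(\sigma,\rho)=D(\sigma,\rho)+D(\rho,\sigma)$. We use the following standard facts (see, e.g., [14]).

- Pinsker's inequality gives $J(\sigma,\rho)\ge\|\sigma-\rho\|_1^2$.
- $D$ is lower semi-continuous and does not increase under measurements. It is finite only if the range of $\sigma$ lies in that of $\rho$.
- $h$ is $\frac12$-Hölder on $\mathcal D$ by Fannes' inequality, and $h(\rho)\le h(P\rho P+P^\perp\rho P^\perp)$.
- The *Gibbs state* $e^{-H}/\operatorname{Tr}e^{-H}$ minimizes $\langle H,\rho\rangle-h(\rho)$ on $\mathcal D$.

## 2 Proof of Theorem 1

Section 2.1 collects the basic estimates and verifies radial smoothness for the losses mentioned above. Section 2.2 bounds the relative entropy along the trajectory, which is the key to the fast rates. Section 2.3 completes the proof.

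### 2.1 Preliminaries

Let $g(\rho):=f'(\rho)-\langle f'(\rho),\rho\rangle I$. The first two lemmas are standard in the analysis of mirror descent (cf. [4]).

**Lemma 1.** *For $\rho\in\mathcal D_+$, $\sigma\in\mathcal D$ and $\alpha>0$,*
$$\log\rho-\log\rho(\alpha)=\alpha g(\rho)+D(\rho,\rho(\alpha))I,\tag{1}$$
$$\alpha\langle f'(\rho),\rho-\sigma\rangle=D(\sigma,\rho)-D(\sigma,\rho(\alpha))+D(\rho,\rho(\alpha)).\tag{2}$$
*In particular, $\alpha\langle f'(\rho),\rho-\rho(\alpha)\rangle=J(\rho(\alpha),\rho)$, and $\alpha$ passes the Armijo test at $\rho$ if and only if*
$$\alpha B(\rho(\alpha),\rho)\le(1-\tau)J(\rho(\alpha),\rho).\tag{3}$$

*Proof.* The two sides of (1) differ by a multiple of $I$ and have the same inner product with $\rho$, so they are equal. Pairing (1) with $\sigma$ gives (2). For the rest, take $\sigma=\rho(\alpha)$. ∎

**Lemma 2.** *Suppose every line search terminates. Then $J(\rho_{i+1},\rho_i)\le\bar\alpha(e_i-e_{i+1})/\tau$ for all $i$. For $j\le k$ and $\sigma\in\mathcal D$,*
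$$D(\sigma,\rho_k)+\sum_{i=j}^{k-1}\alpha_i\langle f'(\rho_i),\rho_i-\sigma\rangle\le D(\sigma,\rho_j)+\frac{\bar\alpha}{\tau}e_j.\tag{4}$$
*For $\sigma\in\mathcal S$,*
$$D(\sigma,\rho_k)+\sum_{i=j}^{k-1}\alpha_ie_i\le D(\sigma,\rho_j)+\frac{\bar\alpha}{\tau}e_j.\tag{5}$$
*When $j=0$, the right-hand sides are at most $\Delta$.*

*Proof.* By Lemma 1, the Armijo test reads $\tau J(\rho_{i+1},\rho_i)\le\alpha_i(e_i-e_{i+1})$. Summing (2) and using $D(\rho_i,\rho_{i+1})\le J(\rho_{i+1},\rho_i)$ gives (4). Convexity then gives (5). Finally, $D(\sigma,\rho_0)\le-\log\lambda_{\min}(\rho_0)$. ∎

**Proposition 1.**

(a) *Suppose each point of $\operatorname{dom}f$ has a neighborhood and a constant $L$ such that $B\le LJ$ for all non-singular pairs in that neighborhood. Then $f$ is $(L_0,0)$-radially smooth for some $L_0$.*

(b) *For $\lambda_1,\lambda_2\ge0$, the loss $f_{\rm ML}(\rho)-\lambda_1\log\det\rho-\lambda_2h(\rho)$ is $(d+\lambda_1d^2+\lambda_2,\ d)$-radially smooth.*

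(c) *For $0<s<1$ and non-zero $0\preceq M_i\preceq I$, the loss $-\frac1n\sum_i[\operatorname{Tr}(M_i\rho)]^s$ is $(d,d)$-radially smooth.*

The hypothesis of (a) follows from the local relative smoothness of [3]. By Pinsker's inequality, it also follows from a locally Lipschitz gradient. The loss $-\sqrt{\rho_{11}}$ falls under (c) but violates this hypothesis: for $d=2$ and diagonal matrices with $\rho_{11}=x$ and $\sigma_{11}=2x$, the ratio $B/J$ has order $x^{-1/2}$.

*Proof.* (a) The sublevel set $\{f\le f(\rho_0)\}$ is compact. Hence there are $L,\varepsilon>0$ such that $B(\sigma,\rho)\le LJ(\sigma,\rho)$ whenever $\rho$ lies in this set and $\|\sigma-\rho\|_1\le\varepsilon$. If $\alpha\le1/(2L)$ and $\|\rho(\alpha)-\rho\|_1=\varepsilon$, then
$$e_0\ge f(\rho)-f(\rho(\alpha))=\alpha^{-1}J(\rho(\alpha),\rho)-B(\rho(\alpha),\rho)\ge\varepsilon^2/(2\alpha).$$
Take $L_0>\max\{2L,2e_0/\varepsilon^2\}$. The continuous curve $\rho(\alpha)$ then stays within $\varepsilon$ of $\rho$ for $\alpha\le1/L_0$, which proves (a).

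(b) Let $\phi(p,q):=p\log(p/q)-p+q\ge0$. For $0\ne M\succeq0$, put $p=\langle M,\rho\rangle$ and $q=\langle M,\sigma\rangle$. The two-outcome measurement with first element $M/\operatorname{Tr}M$ gives
$$\phi(p,q)\le\operatorname{Tr}(M)\,D(\rho,\sigma).\tag{6}$$
The function $-\log\langle M,\cdot\rangle$ contributes $\phi(p,q)/p$ to $B(\sigma,\rho)$.

Next, let $(p_i,u_i)$ and $(q_j,v_j)$ be orthonormal eigensystems of $\rho$ and $\sigma$, and let $c_{ij}=|u_i^Hv_j|^2$. Then $D(\rho,\sigma)=\sum c_{ij}\phi(p_i,q_j)$, as in [15]. The function $-\log\det$ contributes
$$\sum_{i,j} c_{ij}\phi(p_i,q_j)/p_i\le\operatorname{Tr}(\rho^{-1})D(\rho,\sigma),$$
and $-h$ contributes $D(\sigma,\rho)$. Therefore
$$B(\sigma,\rho)\le(\operatorname{Tr}R+\lambda_2)J(\sigma,\rho),\qquad R:=\frac1n\sum_i\frac{M_i}{\langle M_i,\rho\rangle}+\lambda_1\rho^{-1}.$$
Since $f'(\rho)=-R+\lambda_2\log\rho$,
$$d\,\langle f'(\rho),\rho-I/d\rangle=\operatorname{Tr}R-d(1+\lambda_1d)+d\lambda_2J(\rho,I/d).$$
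Hence $\ell(\rho)\ge\operatorname{Tr}R+\lambda_2>0$.

(c) Because $(q/p)^s\ge1+s\log(q/p)$, the function $-\langle M,\cdot\rangle^s$ contributes at most $sp^{s-1}\phi(p,q)$. By (6), $B\le\operatorname{Tr}(R)J$ with $R=\frac sn\sum_i\langle M_i,\rho\rangle^{s-1}M_i=-f'(\rho)$. Since $\langle R,\rho\rangle\le1$, we have $\ell(\rho)\ge\operatorname{Tr}R>0$. ∎

### 2.2 A Reverse Pinsker Inequality Along the Trajectory

The example in Section 1.2 shows that distance does not control relative entropy in general. For the iterates, however, $-\log\rho_k$ is a weighted sum of gradients, and this supplies the missing control.

Let $\sigma_k$ be the point of $\mathcal S$ nearest to $\rho_k$, and let $\delta_k:=\|\rho_k-\sigma_k\|_F$. The next proposition uses Statements 1–3 of Theorem 1, whose proofs do not depend on it.

**Proposition 2.** *Let $f$ have a locally Lipschitz gradient. Then $g$ takes a single value $G\succeq0$ on $\mathcal S$, and $\langle G,\rho_k\rangle\le e_k$. For all large $k$,*
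$$D(\sigma_k,\rho_k)\le T_ka_k+C\delta_k^2\sum_{j<k}\delta_j+C\delta_k,$$
*where*
$$0\le a_k\le\min\big\{C\delta_k^2,\ (1+C\delta_k)\langle G,\rho_k\rangle\big\}.$$

*Proof.* *The gradient on $\mathcal S$.* Let $\sigma\in\mathcal S$ and $\rho\in\mathcal D$. The number $\langle g(\sigma),\rho\rangle$ is the derivative of $f$ at $\sigma$ in the direction $\rho-\sigma$, so
$$0\le\langle g(\sigma),\rho\rangle\le f(\rho)-f^\star.$$
Thus $g(\sigma)\succeq0$ and $g(\sigma)\sigma=0$. For $\sigma'\in\mathcal S$, apply the upper bound at $(1-t)\sigma'+t\rho$, divide by $t$, and let $t\downarrow0$. This gives $\langle g(\sigma),\rho\rangle\le\langle g(\sigma'),\rho\rangle$. By symmetry, $g$ is constant on $\mathcal S$.

By Statement 3, $\delta_k\to0$. As $\mathcal S$ is compact, $\|g(\rho_j)-G\|\le C\delta_j$ for large $j$. By Lemma 2, $\sum_jD(\rho_j,\rho_{j+1})<\infty$. Summing (1) therefore gives
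$$-\log\rho_k=T_kG+F_k,\qquad\|F_k\|\le C+C\sum_{j<k}\delta_j.\tag{7}$$

*A spectral gap.* Let $P$ project onto the sum of the ranges of all minimizers. By (5) and lower semi-continuity, every limit point $\bar\rho$ satisfies $D(\sigma,\bar\rho)\le\Delta$ for all $\sigma\in\mathcal S$. Since $\bar\rho\in\mathcal S$, its range is exactly that of $P$. The limit points form a compact set, so their non-zero eigenvalues are at least $3b$ for some $b>0$.

For large $k$, the spectrum of $\rho_k$ therefore lies in $[0,b]\cup[2b,1]$. Also, $\sigma_k$ has the same range as $P$, and its non-zero eigenvalues lie in $[2b,1]$.

Let $\chi$ be a Lipschitz function equal to $0$ on $[0,b]$ and to $1$ on $[2b,1]$. Put $\psi:=\chi\cdot\log$, with $\psi(0)=0$. Then $\Pi:=\chi(\rho_k)$ is a spectral projection of $\rho_k$, and $\chi(\sigma_k)=P$. A Lipschitz scalar function is Lipschitz on Hermitian matrices, because $\|\chi(\rho)-\chi(\sigma)\|_F^2=\sum c_{ij}(\chi(p_i)-\chi(q_j))^2$ in the notation of the previous proof. Hence
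$$\|\Pi-P\|_F+\|\psi(\rho_k)-\psi(\sigma_k)\|_F\le C\delta_k,\qquad\operatorname{Tr}(\Pi^\perp\sigma_k\Pi^\perp)\le\|\Pi^\perp P\|_F^2\le C\delta_k^2 .$$

*The estimate.* We have
$$D(\sigma_k,\rho_k)=\langle\sigma_k,\psi(\sigma_k)-\psi(\rho_k)\rangle+\langle\Pi^\perp\sigma_k\Pi^\perp,\,T_kG+F_k\rangle.$$
By (7), the claimed inequality holds with $a_k:=\langle\Pi^\perp\sigma_k\Pi^\perp,G\rangle\in[0,C\delta_k^2]$. Since $G\sigma_k=0$, we also have $a_k=\langle\Pi\sigma_k\Pi,G\rangle$. Finally,
$$\Pi\sigma_k\Pi\preceq\Pi\rho_k\Pi+\delta_k\Pi\preceq\Big(1+\frac{\delta_k}{2b}\Big)\rho_k,$$
which gives the second bound on $a_k$. ∎

The factor $1+C\delta_k$ matters: with a fixed constant larger than one in its place, the argument below would give an exponent smaller than $2$.

### 2.3 Proof of Theorem 1

**Proof of Statement 1.** If $f(\rho_k)\le f(\rho_0)$, then Definition 1 and (3) show that every $\alpha\le(1-\tau)/\ell(\rho_k)$ is accepted. An accepted step does not increase $f$, by Lemma 1. The statement follows by induction.

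**Proof of Statement 2.** Either $\alpha_i=\bar\alpha$, or $\alpha_i/r$ was rejected and so $\alpha_i\ell(\rho_i)>\omega$. In both cases,
$$\omega\le\alpha_i\big(\ell(\rho_i)+\omega/\bar\alpha\big).\tag{8}$$
Individual values $\ell(\rho_i)$ may be very large. However, (4) with $\sigma=I/d$ bounds their weighted sum:
$$\sum_{i<k}\alpha_i\ell(\rho_i)\le L_0T_k+L_1\Delta.$$
Summing (8), we obtain
$$\omega k\le(L_0+\omega/\bar\alpha)T_k+L_1\Delta.\tag{9}$$
By (5) and monotonicity, $T_ke_k\le\Delta$. Statement 2 follows.

**Proof of Statement 3.** By (9), the numbers $\omega-(L_0+\omega/\bar\alpha)\alpha_i$ have partial sums at most $L_1\Delta$. Sum them by parts against the non-negative, non-increasing sequence $(e_i)$, and use (5). This gives
$$\omega\sum_ie_i\le(L_0+\omega/\bar\alpha+L_1e_0)\Delta .$$
A summable non-increasing sequence is $o(1/k)$. The claims on limit points follow from compactness of $\mathcal D$ and lower semi-continuity of $f$.

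**Proof of Statement 4.** By Proposition 1(a) and (8), a locally Lipschitz gradient implies $\inf_k\alpha_k>0$, so $T_k=\Theta(k)$. We may assume $e_k>0$ for all $k$. Define
$$e(t):=e_k\quad\text{for }T_k\le t<T_{k+1},\qquad U(t):=\int_t^\infty e(u)\,du .$$
Quadratic growth gives $\delta_k^2\le e_k/\mu=O(1/k)$, hence $\sum_{j<k}\delta_j=O(\sqrt{T_k})$. By (5) and Proposition 2, for large $k$,
$$U(T_k)\le T_ka_k+C\sqrt{T_k}\,e_k+C\sqrt{e_k},\qquad a_k\le(1+C/\sqrt{T_k})\,e_k.\tag{10}$$
So there is a constant $A>0$ such that, with $s(t):=t+A\sqrt t$,
$$U(t)\le s(t)e(t)+2A\sqrt{e(t)}\qquad\text{for large }t.$$

Put $W:=\sqrt{sU}$. Then $W\le s\sqrt e+A$, which implies $s^2e\ge W^2-2AW$. The function $W$ is locally Lipschitz, and almost everywhere
$$W'=\frac{s'U-se}{2W}\le\frac{s'-1}{2s}W+\frac As\le At^{-3/2}W+\frac At .$$
Since $t^{-3/2}$ is integrable at infinity, Grönwall's inequality gives $W=O(\log t)$. Hence $t\,e(2t)\le U(t)=O(t^{-1}\log^2t)$, as required.

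**Proof of Statement 5.** Strong convexity implies quadratic growth, so (10) holds. It also gives, for some $\mu>0$,
$$e_k\ge\langle G,\rho_k\rangle+\mu\delta_k^2\ge\Big(\frac1{1+C\delta_k}+\frac\mu C\Big)a_k .$$
Thus $a_k\le\theta e_k$ for some $\theta<1$ and all large $k$. By (10) and the inequality of arithmetic and geometric means, there is $p>1$ with
$$U(t)\le t\,e(t)/p+C/t\qquad\text{for large }t.$$
Then $(t^pU)'\le Ct^{p-2}$ almost everywhere. Hence $U(t)=O(1/t)$ and $e(2t)=O(t^{-2})$.

**Remark.** The same proofs apply on the probability simplex, viewed as the set of diagonal density matrices. There $\Pi=P$ for large $k$, so $a_k=0$, and quadratic growth alone gives $O(k^{-2})$. The logarithm in Statement 4 is due to non-commutativity.

**Proof of Statement 6.** First take $d=2$, $\rho_0=I/2$ and $f(\rho)=\rho_{22}^{\,q}+|\rho_{12}|^2$, for an integer $q\ge2$. The iterates are diagonal, and $y_k:=(\rho_k)_{22}$ satisfies
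$$1/y_{k+1}-1=(1/y_k-1)\exp(q\alpha_ky_k^{q-1}).$$
Hence $y_{k+1}^{1-q}\le y_k^{1-q}+C$, and $e_k\ge ck^{-q/(q-1)}$. Large $q$ proves the claim about Statement 3. For $q=2$, the loss equals $\frac12\|\rho-E_{11}\|_F^2$, which proves the claim about Statement 5.

Now take $d=3$, $\rho_0=I/3$, and
$$f(\rho)=\rho_{22}+|\rho_{13}|^2+\tfrac12\langle A,\rho\rangle^2,\qquad A:=E_{33}-E_{12}-E_{21}.$$
We have $|\rho_{12}|^2,|\rho_{23}|^2\le\rho_{22}$ and $\rho_{33}\le|\langle A,\rho\rangle|+2|\rho_{12}|$. So all entries of $\rho-E_{11}$ are $O(\sqrt{f(\rho)})$, and Statement 4 applies. By induction, the iterates are block diagonal, with
$$\rho_k\propto\exp\begin{pmatrix}0&u_k&0\\u_k&-T_k&0\\0&0&-u_k\end{pmatrix},\qquad u_k:=\sum_{j<k}\alpha_j\langle A,\rho_j\rangle .$$
Statement 4 gives $|u_k|\le C\sum_{j<k}\sqrt{e_j}=O(\log^2k)$. The upper block of the exponent thus has eigenvalues $\lambda_k=o(1)$ and $-T_k-\lambda_k$. Consequently
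$$\frac{e^{-u_k}}{1+o(1)+e^{-u_k}}=(\rho_k)_{33}=O(\sqrt{e_k})=O\Big(\frac{\log k}k\Big),$$
so $u_k\ge\frac12\log k$ for large $k$. An eigenvector for $\lambda_k$ is $(1,\,u_k/(T_k+\lambda_k),\,0)$. Therefore
$$e_k\ge(\rho_k)_{22}\ge(1-o(1))\,u_k^2/T_k^2\ge ck^{-2}\log^2k .\qquad∎$$

## 3 ML Quantum State Tomography: Proof of Theorem 2

### 3.1 Bounds Uniform in the Data

**Proof of Statement 1.** Every density matrix is at most $I=d\rho_0$, so $e_0\le\log d$ and $\Delta\le(1+\bar\alpha/\tau)\log d$. By Proposition 1(b), Statement 2 of Theorem 1 applies with $L_0=L_1=d$. ∎

**Proof of Statement 2.** In this proof, all implied constants depend only on $(\bar\alpha,r,\tau)$. Let $C_0$ be a sufficiently large constant of this kind.

Suppose first that $d<C_0\log K$. Take $n=1$ and $M_1=I-\nu Q$, where $Q$ is a projection of rank $d-1$ and $\nu=\min\{1,1/\bar\alpha\}\log d/(2K)\le\frac12$. Then $\rho_K\propto e^{-uQ}$ with $u\le2\nu\bar\alpha K\le\log d$. Hence $e_K\ge\nu\langle Q,\rho_K\rangle\ge\nu/3$, which suffices.

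From now on $K\ge d\ge C_0\log K$, so $K$ is as large as we need. We choose a base loss that slowly rotates the eigenvectors of the iterates. For each iteration after a short warm-up, we add a rank-one term of tiny weight, aligned with an almost null eigenvector of that iterate. The term forces a short step at that iteration. Because of the rotation, it is negligible at all other iterations.

*Step 1: parameters.* Set
$$\theta=\frac{1+r}2,\quad\eta=\min\Big\{\frac14,\frac{1-\tau}{2\bar\alpha}\Big\},\quad\Lambda=\frac{50\log K}{1-\theta},\quad\epsilon=K^{-7},\quad m=\Big\lfloor\frac{d-1}2\Big\rfloor .$$
Let $k_0=\lceil4\Lambda/(\eta\bar\alpha)\rceil$, which is at most $m$ by the choice of $C_0$. Let $\beta$ be the smallest number in $\{\bar\alpha,r\bar\alpha,\dots\}$ with $m\beta\ge4\Lambda/\eta$. We *prescribe* $\alpha_k=\bar\alpha$ for $k<k_0$ and $\alpha_k=\beta$ for $k_0\le k<K$. Step 4 will show that the line search makes these choices.

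Put $T=T_K$ and $\nu=(\log d)/T$. Since $k_0\bar\alpha\le2m\beta$,
$$4\Lambda/\eta\le T\le2K\beta=O(K),\qquad\beta=O\Big(\frac{\log K}d\Big),\qquad\nu\le\frac1{100}.\tag{11}$$

Split $\mathbb C^d$ into $m$ two-dimensional blocks and a remainder of dimension one or two. Let $N$ and $X$ be block diagonal, vanish on the remainder, and equal $\left(\begin{smallmatrix}\nu&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, respectively, on every block. The base loss is
$$f_0(\rho)=-\eta\log\langle I-N/2,\rho\rangle-\eta\log\langle I-\epsilon X,\rho\rangle .$$
Its gradient is
$$f_0'(\rho)=a(\rho)N+(\eta\epsilon+O(\epsilon^2))X,\qquad a(\rho)=\frac{\eta}{2-\langle N,\rho\rangle}\in[\eta/2,\eta].$$

*Step 2: a family of trajectories.* Let $\mathcal X$ be the compact convex set of tuples $\Xi=(\Xi_0,\dots,\Xi_{K-1})$ of real symmetric block-diagonal matrices that vanish on the remainder and satisfy $\|\Xi_k\|\le\epsilon^2$. Given $\Xi\in\mathcal X$, let $\rho_k$ be the Gibbs state of $H_k$, where $H_0=0$ and
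$$H_{k+1}=H_k-\theta\gamma_kV_k+\alpha_k\big(f_0'(\rho_k)+\Xi_k\big).\tag{12}$$
For $k<k_0$, the term $\theta\gamma_kV_k$ is absent. For $k\ge k_0$, consider block number $k\bmod m$ of $H_k$. Then $\gamma_k$ is the gap between its two eigenvalues, and $V_k$ projects onto its eigenvector for the larger one.

**Lemma 3.** *The following hold uniformly in $\Xi\in\mathcal X$, for $0\le k\le K$ and $k_0\le j<K$.*

(a) *$\Lambda\le\gamma_j\le2T$, and $V_j$ is within $O(\epsilon)$ of the projection onto the second coordinate of its block.*

(b) *$-I\preceq H_k\preceq O(K)I$, and the smaller eigenvalue of each block of $H_k$ is at most $1+\log d$.*

(c) *If $k\ge k_0$, then $\nu/10-O(K\epsilon)\le\langle N,\rho_k\rangle\le\nu+O(K\epsilon)$.*

(d) *$\gamma_j\langle V_j,\rho_{j+1}\rangle=O(K^{-5})$. If $k<K$, then $J(\rho_{k+1},\rho_k)=\Omega(K^{-4})$.*

(e) *If $k\ne j$, then $\langle V_j,\rho_k\rangle=\Omega(K^{-25})$.*

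*Proof.* Write a given block of $H_k$ as $\left(\begin{smallmatrix}y_k&x_k\\x_k&y_k+z_k\end{smallmatrix}\right)$, and put $n_k=\langle N,\rho_k\rangle$. When $\theta\gamma_kV_k$ acts on this block, subtracting it multiplies $(x_k,z_k)$ by $1-\theta$. The last term of (12) then increases $z$ by an amount in $[\eta\alpha_k/4,\alpha_k]$. It increases $x$ by $t_k$ times that amount, where
$$t_k=\epsilon\,\frac{2-n_k}{1-\nu}+O(\epsilon^2)\in(0,3\epsilon].\tag{13}$$
Thus $0<z_k\le T$ for $k\ge1$, and $V_k$ is well defined. By (11), the ratios $s_k=x_k/z_k$ satisfy
$$s_1=t_0,\qquad s_{k+1}=(1-\lambda_k)s_k+\lambda_kt_k\quad\text{with }\frac{\eta}{8K}\le\lambda_k\le1.\tag{14}$$
So $0<s_k\le3\epsilon$. The eigenbasis of the block is the coordinate basis rotated by the angle $\frac12\arctan(2s_k)$.

The first $k_0$ steps add at least $\Lambda$ to $z$, and so do any $m$ consecutive steps. Hence $z\ge\Lambda$ whenever the block is selected, and $z_k\ge(1-\theta)\Lambda=50\log K$ for all $k\ge k_0$. Since the eigenvalue gap is $z_k\sqrt{1+4s_k^2}$, this proves (a).

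Each subtraction changes $y$ by $O(K\epsilon^2)$. Therefore
$$y_k=u_k+O(K^2\epsilon^2),\qquad u_k:=\nu\sum_{i<k}\alpha_ia(\rho_i)\in[0,\log d].$$
Let $\tilde H_k$ be the diagonal matrix obtained by replacing $(y_k,x_k)$ with $(u_k,0)$ in every block. Then $\|H_k-\tilde H_k\|=O(K\epsilon)$, which proves (b). The Gibbs state $\tilde\rho_k$ of $\tilde H_k$ satisfies $\|\rho_k-\tilde\rho_k\|_1^2\le J(\rho_k,\tilde\rho_k)=\langle H_k-\tilde H_k,\tilde\rho_k-\rho_k\rangle$, so
$$\|\rho_k-\tilde\rho_k\|_1=O(K\epsilon).\tag{15}$$

The state $\tilde\rho_k$ gives mass at least $1/d$ to the remainder. Since $me^{-u_k}\ge1/4$, it gives total mass at least $1/10$ to the first coordinates of the blocks, in equal shares. For $k\ge k_0$, it gives total mass at most $K^{-50}$ to the second coordinates. Together with (a) and (15), these facts prove (c) and the first part of (d).

The ratio of the mass on the first coordinates to the mass on the remainder is $me^{-u_k}/(d-2m)$. Both masses are at least $1/K$, and $u_{k+1}-u_k=\Omega(1/K)$ by (11). So one of the two masses changes by $\Omega(K^{-2})$ at each step. Pinsker's inequality and (15) give the second part of (d).

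Finally, by (12) and the first part of (d),
$$J(\rho_{k+1},\rho_k)=\langle H_{k+1}-H_k,\rho_k-\rho_{k+1}\rangle\le\alpha_ka(\rho_k)(n_k-n_{k+1})+O(K^{-5}).$$
Hence $n_k-n_{k+1}=\Omega(K^{-4})$, and (13) shows that $t_k$ increases by $\Omega(K^{-11})$ at each step. By (14), $s_k\le t_{k-1}$ and $s_{k+1}-s_k=\Omega(K^{-12})$.

For $1\le k\ne j$, the unit vector defining $V_j$ thus has squared overlap $\Omega(K^{-24})$ with the leading eigenvector of the corresponding block of $\rho_k$. The eigenvalue of that eigenvector is at least $1/(10m)-O(K\epsilon)$. This proves (e) for $k\ge1$. For $k=0$, we have $\langle V_j,\rho_0\rangle=1/d$. ∎

*Step 3: a fixed point.* For $k_0\le j<K$, define
$$w_j:=\theta\gamma_j\langle V_j,\rho_j\rangle/\beta .$$
Since $\langle V_j,\rho_j\rangle\le e^{-\gamma_j}$, Lemma 3(a) and (11) give $0<w_j\le4K^{-49}$. Put
$$\Xi_k':=-\sum_{j\ne k}\frac{w_jV_j}{\langle V_j,\rho_k\rangle}.$$
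By Lemma 3(e), $\|\Xi_k'\|=O(K^{-23})\le\epsilon^2$. The map $\Xi\mapsto\Xi'$ is continuous because the gaps $\gamma_j$ are positive. By Brouwer's theorem, it has a fixed point in $\mathcal X$. For this fixed point, define
$$f(\rho):=f_0(\rho)-\sum_jw_j\log\langle V_j,\rho\rangle .$$
Then (12) reads $H_{k+1}=H_k+\alpha_kf'(\rho_k)$, that is, $\rho_{k+1}=\rho_k(\alpha_k)$. On $\mathcal D_+$, we also have
$$\tfrac\eta2\langle N,\rho\rangle-\epsilon\le f(\rho)\le\eta\langle N,\rho\rangle+\epsilon-4K^{-48}\log\lambda_{\min}(\rho).\tag{16}$$
By Lemma 3(b), $-\log\lambda_{\min}(\rho_k)=O(K)$.

*Step 4: the line search.* We first show that $\alpha_k$ is accepted. Write $J_k=J(\rho_{k+1},\rho_k)$. The functions $-\log(1-t/2)$ and $-\log(1-\epsilon t)$ have second derivatives at most $1$ for $|t|\le1$. So $f_0$ contributes at most $\eta\|\rho_{k+1}-\rho_k\|_1^2\le\eta J_k$ to $B(\rho_{k+1},\rho_k)$.

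The term with index $j$ contributes
$$w_j(\zeta_j-1-\log\zeta_j)\le w_j(\zeta_j+O(K)),\qquad\zeta_j:=\frac{\langle V_j,\rho_{k+1}\rangle}{\langle V_j,\rho_k\rangle}.$$
For $j\ne k$, Lemma 3(e) gives $\zeta_j=O(K^{25})$. For $j=k$, Lemma 3(d) gives $\alpha_kw_k\zeta_k=\theta\gamma_k\langle V_k,\rho_{k+1}\rangle=O(K^{-5})$. Since $J_k=\Omega(K^{-4})$,
$$\alpha_kB(\rho_{k+1},\rho_k)\le\tfrac{1-\tau}2J_k+O(K^{-5})<(1-\tau)J_k .$$
Thus (3) holds strictly.

Next let $k\ge k_0$ and $\beta/r\le\alpha\le\bar\alpha$. We show that $\alpha$ is rejected. The trial point $\rho':=\rho_k(\alpha)$ is the Gibbs state of a matrix within $O(1)$, in operator norm, of
$$H':=H_k-(\alpha/\beta)\theta\gamma_kV_k .$$
Let $-\Gamma$ be the eigenvalue of $H'$ on the range of $V_k$. Since $\theta/r-1\ge1-\theta$, Lemma 3(a) and (b) give
$$\Gamma\ge(1-\theta)\Lambda-1-\log d\ge48\log K,\qquad H'\succeq-\Gamma V_k-I .$$
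Comparing $\rho'$ with $V_k$ in the variational characterization of Gibbs states yields $\langle H',\rho'\rangle\le-\Gamma+\log d+O(1)$. Hence $\langle V_k,\rho'\rangle\ge3/4$, and so $\langle N,\rho'\rangle\ge1/2$ by Lemma 3(a). By (11), (16) and Lemma 3(c),
$$f(\rho')\ge\eta/4-\epsilon>\eta\nu+O(K\epsilon)\ge f(\rho_k).$$
The step is therefore rejected, again strictly.

*Step 5: conclusion.* Algorithm 1 applied to $f$ generates $\rho_0,\dots,\rho_K$. By (16) and Lemma 3(c), $f(\rho_K)\ge\eta\nu/20-O(K\epsilon)$. Let $\sigma=(1-\epsilon)\pi+\epsilon I/d$, where $\pi$ is a density matrix supported on the remainder. By (16), $f(\sigma)=O(\epsilon)$. Using (11),
$$e_K\ge f(\rho_K)-f(\sigma)=\Omega(\nu)=\Omega\Big(\frac{d\log d}{K\log K}\Big).$$

It remains to write $f$ with equal weights. Only finitely many Armijo tests are performed, and each is decided by a strict inequality. By continuity, we may replace the weights $\eta,w_j$ with nearby rationals while preserving the step sizes and the lower bound. The weights sum to less than one. Repeating matrices and adding copies of $I$ then puts the loss in the form $f_{\rm ML}$. ∎

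### 3.2 The Exact Exponent for Fixed Data

We need a version of Sturm's error bound [13] that also controls the entropy. The proof follows his facial reduction argument.

**Lemma 4.** *Let $d\ge1$, and let $z$ be a linear map from the $d\times d$ Hermitian matrices to $\mathbb R^n$ that vanishes at some point of $\mathcal D$. There is a constant $C$ such that, for every $\rho\in\mathcal D$, some $\sigma\in\mathcal D$ satisfies $z(\sigma)=0$ and*
$$\max\{\|\rho-\sigma\|_F,\ h(\rho)-h(\sigma)\}\le C\|z(\rho)\|^{2^{1-d}}.$$

*Proof.* We use induction on $d$; the case $d=1$ is trivial. We may assume that $\zeta:=\|z(\rho)\|$ is small. The matrix $\rho$ lies within $O(\zeta)$ of the affine space $\mathcal A=\{Y\mid z(Y)=0,\ \operatorname{Tr}Y=1\}$.

Suppose $\mathcal A$ contains a positive definite matrix. Mix it, with weight $O(\zeta)$, into the point of $\mathcal A$ nearest to $\rho$. This gives $\sigma\in\mathcal A\cap\mathcal D$ within $O(\zeta)$ of $\rho$, and then $h(\rho)-h(\sigma)=O(\sqrt\zeta)$.

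Otherwise, separate $\mathcal A$ from the positive definite cone. As $\mathcal A$ meets $\mathcal D$, we obtain $0\ne Z\succeq0$ with $\langle Z,\cdot\rangle=0$ on $\mathcal A$. Let $P$ project onto $\ker Z$. This is a proper subspace that supports every element of $\mathcal A\cap\mathcal D$, and $\operatorname{Tr}(P^\perp\rho)=O(\zeta)$. The state $\rho'=P\rho P/\operatorname{Tr}(P\rho)$ satisfies $\|\rho-\rho'\|_F=O(\sqrt\zeta)$ and
$$h(\rho)\le h(P\rho P+P^\perp\rho P^\perp)\le h(\rho')+O(\sqrt\zeta).$$
Since $\|z(\rho')\|=O(\sqrt\zeta)$, the induction hypothesis applied to $\rho'$ on $\ker Z$ finishes the proof. ∎

**Proof of Statement 3.** Put $q=2^d\ge4$. Fix a minimizer $\rho^\star$, and rescale the data so that $\langle M_i,\rho^\star\rangle=1$. This changes $f$ only by a constant. Let
$$A_i=M_i-I,\qquad z_i(\rho)=\langle A_i,\rho\rangle,\qquad G=-\frac1n\sum_iA_i .$$
Then $f^\star=0$, and optimality of $\rho^\star$ gives $G\succeq0$. Since $z$ is bounded on $\mathcal D$,
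$$f(\rho)=\langle G,\rho\rangle+\frac1n\sum_i\big[z_i(\rho)-\log(1+z_i(\rho))\big]\ge c\|z(\rho)\|^2.$$
Hence $\mathcal S=\{\rho\in\mathcal D\mid z(\rho)=0\}$, and $\sum_k\|z(\rho_k)\|^2<\infty$ by Theorem 1. As $f$ has a locally Lipschitz gradient, $T_k=\Theta(k)$.

On the initial sublevel set, the numbers $1+z_i$ are bounded away from zero. There,
$$f'(\rho)=G+\frac1n\sum_iz_i(\rho)A_i+O(\|z(\rho)\|^2).$$
Let $u_k:=\sum_{j<k}\alpha_jz(\rho_j)\in\mathbb R^n$. Up to a multiple of $I$,
$$-\log\rho_k=T_kG+\frac1n\sum_i(u_k)_iA_i+F_k,\qquad\sup_k\|F_k\|<\infty .$$
Now let $\sigma_k\in\mathcal S$ be the matrix given by Lemma 4 for $\rho_k$. Pair the last identity with $\rho_k-\sigma_k$ and drop the term $T_k\langle G,\rho_k\rangle\ge0$. This gives
$$D(\sigma_k,\rho_k)+\frac1n\,u_k^\top z(\rho_k)\le h(\rho_k)-h(\sigma_k)+C\|\rho_k-\sigma_k\|_F\le Ce_k^{1/q}.$$
The second term on the left may be negative, but its weighted sums are bounded below:
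$$2\sum_{j<k}\alpha_ju_j^\top z(\rho_j)=\|u_k\|^2-\sum_{j<k}\alpha_j^2\|z(\rho_j)\|^2\ge-C .$$
Therefore
$$\sum_{j<k}\alpha_jD(\sigma_j,\rho_j)\le C+C\sum_{1\le j<k}e_j^{1/q}.\tag{17}$$

By (5), $D(\sigma_j,\rho_j)\ge(T_k-T_j)e_k-\bar\alpha e_j/\tau$. So the left side of (17) is at least $\frac12T_k^2e_k-C$, and
$$k^2e_k\le C+C\sum_{1\le j<k}e_j^{1/q}.$$
If $e_j\le Aj^{-q/(q-1)}$ for $1\le j<k$, this inequality gives $e_k\le C(1+A^{1/q})k^{-q/(q-1)}$, with $C$ independent of $A$ and $k$. Choose $A\ge C(1+A^{1/q})$ and conclude by induction. ∎

**Proof of Statement 4.** We adapt Sturm's example [13]. Let
$$A_1=E_{dd},\qquad A_i=E_{ii}-\tfrac12(E_{1,i+1}+E_{i+1,1})\quad(2\le i\le d-1).$$
Take as data the $n=2(d-1)$ positive semi-definite matrices $I\pm A_i$, and let $\rho_0\propto\exp(E_{12}+E_{21})$. With $z_i=\langle A_i,\rho\rangle$,
$$f(\rho)=-\frac1n\sum_i\log(1-z_i^2),\qquad f'(\rho)=\frac2n\sum_i\frac{z_i}{1-z_i^2}A_i .$$
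If all $z_i$ vanish, then $\rho_{dd},\dots,\rho_{22}$ vanish in turn. Hence $\mathcal S=\{E_{11}\}$.

For small $x>0$, let $\sigma$ be the rank-one density matrix along the vector $(1,x,x^2,x^4,\dots,x^{2^{d-2}})$. Then $\langle A_i,\sigma\rangle=0$ for $i\ge2$, and $0\le\langle A_1,\sigma\rangle\le x^{q/2}$. Also, $\langle\log\rho_0,\sigma-E_{11}\rangle\ge x$. Both $\sigma$ and $E_{11}$ have zero entropy, so
$$D(E_{11},\rho_k)\ge D(E_{11},\rho_k)-D(\sigma,\rho_k)=\langle\log\rho_k,\sigma-E_{11}\rangle\ge x-Cx^{q/2}\sum_{j<k}\sqrt{e_j}.$$
By Statement 3, the last sum is $O(k^{(q-2)/(2q-2)})$. Taking $x$ to be a small constant multiple of $k^{-1/(q-1)}$ gives
$$D(E_{11},\rho_k)\ge ck^{-1/(q-1)}.$$

On the other hand, (2) gives
$$D(E_{11},\rho_j)-D(E_{11},\rho_{j+1})\le\alpha_j\langle f'(\rho_j),\rho_j-E_{11}\rangle\le Ce_j .$$
The right side of (17) is $o(k)$, so $\liminf_jD(E_{11},\rho_j)=0$. Summing the last display and using Statement 3, we obtain, for every integer $N\ge1$,
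$$ck^{-1/(q-1)}\le\sum_{j\ge k}e_j\le Nk\,e_k+C(Nk)^{-1/(q-1)}.$$
A sufficiently large fixed $N$ yields $e_k\ge ck^{-q/(q-1)}$. ∎

## 4 A Historical Remark

The telescoping estimate in Lemma 2 goes back at least to Auslender and Teboulle [4]. Ou, Latafat and Themelis [5] prove convergence of other step-size rules under relative smoothness on compact subsets of the interior. They use the fact that the divergence from an interior point blows up at the boundary. Our comparison with $I/d$ in (9) is a quantitative relative of that idea.

Definition 1 combines relative smoothness [9] with the gradient-dependent constants of Zhang et al. [10], which were brought to mirror descent in [11]. In the vector case, Hessian bounds in terms of the gradient, similar to those behind Proposition 1(b), appear in [12] for a different algorithm.

Hölder error bounds for semi-definite systems have been used to derive rates for alternating projections [16] and for quantum games [17]. The last proof in Section 3.2 uses the fact that $\log\rho_k-\log\rho_0$ stays in the span of the data and $I$. This fact is familiar from work on implicit regularization [18].

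Our proofs do not use the lemmas of [1]. The last lemma there bounds the first-order optimality gap by $D(\rho(\beta),\rho)/\beta$, and it fails for a linear loss near a non-optimal vertex of the simplex. The main theorem of [1] is nevertheless true, by [3] or by Theorem 1. We leave open whether the factor $\log K$ separating Statements 1 and 2 of Theorem 2 can be removed.
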